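\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\allowdisplaybreaks
\def\T{\mathsf{T}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\newenvironment{newreferences}
 {\section*{References}
  \begin{list}{}{\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}
                 \setlength{\labelwidth}{0pt}\setlength{\leftmargin}{12pt}
                 \setlength{\labelsep}{0pt}}
  \setlength{\itemindent}{-12pt}}{\end{list}}

\title{Small Commissions in Two-Person \\ Zero-Sum Games: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ethier and Lee found by computer that, in their Model B2 of \textit{baccara chemin de fer}, the commission on Banker wins almost never destroys uniqueness of the equilibrium. We ask which small commissions are harmless in every game. Fix a finite set of outcomes, each carrying a zero-sum stake and a fee for each player, and multiply the fees by a rate $\eps>0$.

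There are just two cases. Suppose that some convex combination of the two fees is an affine function of the stake, as happens when only one player is charged. Then every finite two-person game with perfect recall has a threshold, possibly exponentially small, below which its set of Nash equilibria is contractible and an equilibrium can be computed in polynomial time. For every other fee schedule, such as a commission on the wins of both players when ties are possible, there are $m\times m$ games with $2^m-1$ isolated equilibria at all small rates. Moreover, in matrix games whose cells hold lotteries, finding a limit of equilibria as $\eps\to0$ is PPAD-complete, although such a limit is only a pair of minimax strategies. Contractibility comes from a sign condition on minors, which we verify by hand for Model B2 with at least two decks and any commission up to ten percent.
\medskip

\noindent \textbf{Classification}: MSC primary 91A05; secondary 68Q17, 90C33, 91A60
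\end{abstract}

\section{Introduction}

The card game \textit{baccara chemin de fer} comes in two versions. In the parlor, Player and Banker play for each other's money. This zero-sum game was studied under increasingly detailed models by Kemeny and Snell (1957), Foster (1964), and Ethier and G\'amez (2013). In the casino, the house keeps a fraction $\alpha$ of Banker's winnings. Ethier and Lee (2023) computed all Nash equilibria of the casino game for $0\le\alpha\le1/10$ under their Model B2, and found that the equilibrium is unique except at isolated values of $\alpha$. Their proof checks a long list of cases by computer. It does not reveal whether this behavior is an accident of the numbers or a consequence of the way the commission is charged.

To pose that question in general, we split a game into two ingredients.
\begin{itemize}
\item The \textit{schedule} consists of a finite set $\Omega$ of outcomes and rational-valued functions $u,f,g$ on $\Omega$, with $u$ nonconstant. At rate $\eps\ge0$, outcome $\omega$ pays Player $u(\omega)-\eps f(\omega)$ and Banker $-u(\omega)-\eps g(\omega)$. We call $u$ the stake and $f,g$ the fees. Fees may have either sign.
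\item The \textit{game form} turns a pair of strategies into a lottery on $\Omega$. In a \textit{matrix form}, each cell of a matrix holds a lottery with rational probabilities. We also allow finite extensive forms with perfect recall.
\end{itemize}
Call a schedule \textit{noncollusive} if some convex combination of $f$ and $g$ is an affine function of $u$, and \textit{collusive} otherwise. For $\nu\in\R^\Omega$ write $\nu(h):=\sum_\omega\nu(\omega)h(\omega)$. A subspace of $\R^2$ misses the open negative quadrant exactly when it is orthogonal to a nonzero nonnegative vector. Hence a schedule is collusive if and only if some $\nu$ satisfies
\begin{equation}\label{nu}
\nu(1)=\nu(u)=0,\qquad \nu(f)<0,\qquad \nu(g)<0.
\end{equation}
In words, probability can be shifted so that both players pay less while the expected stake stays the same. Three examples illustrate the distinction.
\begin{itemize}
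\item Any schedule that charges only one player is noncollusive. The casino game is of this kind.
\item If the stakes are $-1,0,1$ and both players pay a positive commission on their wins, the schedule is collusive, since both prefer a tie to a fair coin toss.
\item A proportional rake, $f=\max(u,0)$ and $g=\max(-u,0)$, is collusive if $u$ takes both signs and at least three values.
\end{itemize}
A \textit{limit equilibrium} is a limit of Nash equilibria along a sequence of positive rates tending to $0$. It is always a pair of optimal strategies in the game without fees.

We prove that this distinction governs both uniqueness and complexity. Under a noncollusive schedule, every game form has a threshold below which the equilibrium set is contractible and an equilibrium can be found in polynomial time (Theorem~\ref{thm:non}). No genericity is assumed. Under a collusive schedule, there are matrix forms with exponentially many isolated equilibria at all small rates, and finding a limit equilibrium of a matrix form is PPAD-complete (Theorem~\ref{thm:col}). PPAD is the complexity class for which solving a general bimatrix game is complete (Papadimitriou, 1994; Chen, Deng, and Teng, 2009). Thus a vanishing rake selects minimax strategies that are as hard to find as equilibria of arbitrary games. By contrast, the proper equilibria of zero-sum matrix games are tractable (Miltersen and S{\o}rensen, 2006).

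The threshold in Theorem~\ref{thm:non} has to depend on the form. Indeed, fix $\alpha>0$ and charge only Banker. On the three outcomes, the constant function and the two players' payoffs are linearly independent. Lotteries can therefore reproduce any bimatrix game, up to additive constants and a positive factor.

Earlier tractable classes near the zero-sum games include the strategically zero-sum games of Moulin and Vial (1978) and the games of rank one (Adsul, Garg, Mehta, Sohoni, and von Stengel, 2021; Garg, Jiang, and Mehta, 2011). A small one-sided commission generally leads outside both classes, since the matrix of tie probabilities is arbitrary. Our hardness proof builds on recent work on min-max optimization. Its first half is a self-contained version, in the bipartite form that we need, of the hardness results of Bernasconi and Castiglioni (2026) and Bernasconi, Castiglioni, Celli, and Hollender (2026). The new part is a construction by which a two-sided fee, however small, reverses the direction in which a player optimizes a chosen variable.

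Section~\ref{sec:lemmas} contains two general lemmas. Section~\ref{sec:non} treats noncollusive schedules, beginning with Model B2, and Section~\ref{sec:col} treats collusive schedules.

\section{Two Lemmas for Bilinear Games}\label{sec:lemmas}

Let the strategy sets be nonempty polytopes
\[
X=\{x\in\R^m: x\ge0,\ E_1x=e_1\},\qquad Y=\{y\in\R^n: y\ge0,\ E_2y=e_2\},
\]
where $E_1$ and $E_2$ have full row rank. Simplices give bimatrix games, and products of simplices give additive games such as \textit{baccara}. The sequence form of Koller, Megiddo, and von Stengel (1996) gives extensive games with perfect recall, and for such games our statements about equilibrium sets refer to realization plans. A game form specifies, for each $\omega$, a rational matrix $P_\omega$ such that $x^\T P_\omega y$ is the probability of $\omega$. We write $[h]:=\sum_\omega h(\omega)P_\omega$.

For $I\subset\{1,\ldots,m\}$ let $U_I$ be the space of vectors in the kernel of $E_1$ that vanish off $I$. Define $V_J$ in the same way from $E_2$. Call a pair of matrices $(A,B)$ \textit{opposed} if
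\begin{equation}\label{opposed}
\det(U^\T AV)\,\det(-U^\T BV)\ge0
\end{equation}
whenever $\dim U_I=\dim V_J\ge1$ and the columns of $U$ and $V$ are bases of $U_I$ and $V_J$. The choice of bases does not matter.

\begin{lemma}[Opposed games]\label{lem:opposed}
Consider the game on $X\times Y$ with payoffs $x^\T Ay+a^\T x$ and $x^\T By+b^\T y$.

$({\rm a})$ If $(A,B)$ is opposed, then the set of Nash equilibria is contractible for all $a$ and $b$.

$({\rm b})$ If $X$ and $Y$ are products of simplices and $(A,B)$ is not opposed, then the set of Nash equilibria is disconnected for some $a$ and $b$.
\end{lemma}

\begin{remark}
(a) A zero-sum game is opposed, and it remains so when one of its two matrices is perturbed slightly in any direction. Indeed, a nonzero determinant keeps its sign, while a zero determinant in the unperturbed matrix makes the product vanish. This fails when both matrices are perturbed.

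(b) For bimatrix games, the sign of the product in Inequality~\eqref{opposed} is the index of Shapley (1974). The condition is of $P_0$ type, and connectedness theorems for $P_0$ complementarity problems are known (Jones and Gowda, 1998).
\end{remark}

\begin{proof}
Put $K:=X\times Y$, $c:=(a,b)$, and
\[
L:=\begin{pmatrix}0&-A\\-B^\T&0\end{pmatrix}.
\]
A point $z\in K$ is an equilibrium if and only if
\begin{equation}\label{VI}
(Lz-c)\cdot(z'-z)\ge0\quad\text{for all }z'\in K.
\end{equation}
Let $\Pi$ be Euclidean projection onto $K$. Then $\Pi$ maps the solutions $w$ of $L\Pi w+w-\Pi w=c$ homeomorphically onto the solutions of Inequality~\eqref{VI}.

(a) For a space $W=U_I\times V_J$ with basis matrix $Z$, put
\[
\phi_W(\delta):=\det\big(Z^\T(L+\delta\,\mathrm{Id})Z\big),
\]
with $\phi_{\{0\}}:=1$. We claim that $\phi_W(\delta)>0$ for $\delta>0$. Let $W\ne\{0\}$. If $\dim U_I\ne\dim V_J$, then $\phi_W(0)=0$. Otherwise $\phi_W(0)$ is a positive multiple of the left side of Inequality~\eqref{opposed}. So $\phi_W(0)\ge0$ in both cases. If $z_i^\T$ denotes row $i$ of $Z$, then
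\[
\phi_W'(\delta)=\sum_i z_i^\T\,\mathrm{adj}\big(Z^\T(L+\delta\,\mathrm{Id})Z\big)\,z_i.
\]
When $z_i\ne0$, change the basis so that $z_i=(1,0,\ldots,0)^\T$. This shows that term $i$ is a positive multiple of $\phi_{W_i}(\delta)$, where $W_i$ is the subspace of $W$ on which coordinate $i$ vanishes. Since $W_i$ has the same form as $W$, the claim follows by induction on the dimension.

Robinson (1992) proved the following for any nonempty polyhedron $K$ and square matrix $L'$. If $\det(Z^\T L'Z)>0$ whenever $Z$ is a basis matrix of the subspace parallel to a face of $K$, then $w\mapsto L'\Pi w+w-\Pi w$ is a homeomorphism of the whole space. In our case each such subspace is some $U_I\times V_J$, so the theorem applies to $L'=L+\delta\,\mathrm{Id}$. Hence, for $\bar z\in K$, Inequality~\eqref{VI} with $(L+\delta\,\mathrm{Id},\,c+\delta\bar z)$ in place of $(L,c)$ has a unique solution $R_\delta(\bar z)$, and $R_\delta$ is continuous.

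Let $\mathcal E$ be the equilibrium set. By uniqueness, $R_\delta$ fixes each point of $\mathcal E$. By compactness, any neighborhood of $\mathcal E$ contains $R_\delta(K)$ once $\delta$ is small. Now $\mathcal E$ is a finite union of polytopes, one for each pair of supports, so some neighborhood retracts onto it. Composing that retraction with $R_\delta$ shows that $\mathcal E$ is a retract of the convex set $K$. It is therefore contractible.

(b) Let $I$ and $J$ violate Inequality~\eqref{opposed}. Because $X$ and $Y$ are products of simplices, $W=U_I\times V_J$ is parallel to a face of $K$. Take $z$ in the relative interior of this face, and choose $c$ so that $c-Lz$ is in the relative interior of its normal cone. The map $w\mapsto L\Pi w+w-\Pi w$ sends $w_0:=z+c-Lz$ to $c$. It is affine near $w_0$, where its determinant has the sign of $\phi_W(0)<0$. So $z$ is an isolated equilibrium. The map differs from the identity by a bounded function and thus has degree $+1$. Hence $c$ has another preimage, and there is another equilibrium.
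\end{proof}

The second lemma controls supports. Let $X_{I,J}(C)$ be the set of $x\in X$ that vanish off $I$ and for which some $\gamma$ satisfies $C^\T x-E_2^\T\gamma\ge0$, with equality on $J$. Let $Y_{I,J}(A)$ be the set of $y\in Y$ that vanish off $J$ and for which some $\gamma$ satisfies $E_1^\T\gamma-Ay\ge0$, with equality on $I$. By linear programming duality, the equilibrium set of the game $(A,-C)$ is
\begin{equation}\label{union}
\bigcup_{I,J}X_{I,J}(C)\times Y_{I,J}(A).
\end{equation}
Each equilibrium belongs to the term in which $I$ and $J$ are its supports.

\begin{lemma}[Persistence of supports]\label{lem:persist}
Let $M(t)=M_0+tM_1$, and let all data be rational. One can compute in polynomial time a rational $t_0>0$ with the following properties for all $I$ and $J$.

$({\rm a})$ With $U$ and $V$ as in Inequality~\eqref{opposed}, $\det(U^\T M(t)V)$ either vanishes identically or has no zero in $(0,t_0]$.

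$({\rm b})$ If $X_{I,J}(M(t))$ is nonempty for some $t\in(0,t_0]$, then there is a vector $x(t)$ of rational functions, continuous on $[0,t_0]$, with $x(t)\in X_{I,J}(M(t))$ throughout $[0,t_0]$. It can be computed from $I$ and $J$ in polynomial time. The same holds for $Y_{I,J}$.
\end{lemma}

\begin{remark}
This is the method of asymptotic linear programming (Jeroslow, 1973).
\end{remark}

\begin{proof}
Clear denominators, and use Cramer's rule to choose $U$ and $V$ with integer entries of polynomial length. Consider the determinants in (a), together with all minors of the augmented matrices of the linear systems defining $X_{I,J}(M(t))$ and $Y_{I,J}(M(t))$. These are integer polynomials in $t$. Expanding the determinants gives a common bound $H$ on their coefficients, of polynomial length and computable in advance. Put $t_0:=1/(H+1)$. On $(0,t_0]$, the lowest nonzero term of such a polynomial exceeds the sum of the others in absolute value. So each polynomial has constant sign there, which proves (a).

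For (b), fix a feasible $t\in(0,t_0]$. The polyhedron of feasible pairs $(x,\gamma)$ contains no line, because $X$ is bounded and $E_2$ has full row rank. It therefore has a vertex, which is the solution of a nonsingular square subsystem. Solve this subsystem with $t$ as an indeterminate. The slack in each constraint is a ratio of the minors above, so the solution is feasible throughout $(0,t_0]$.

The resulting rational function $x(t)$ is bounded and so has a limit $x(0)$. The condition involving $\gamma$ says that $M(t)^\T x$ lies in a fixed polyhedral cone, so it passes to the limit. The subsystem can be found by linear programming at $t=t_0$, and the determinants by interpolation. The argument for $Y_{I,J}$ is the same.
\end{proof}

\section{Noncollusive Schedules}\label{sec:non}

We start with Model B2 of Ethier and Lee (2023), where Lemma~\ref{lem:opposed} covers commissions of realistic size. Cards are dealt without replacement from $d$ decks, which contain $4d$ cards of each of the values $1,\ldots,9$. Hands are totaled modulo $10$, and the higher total wins. Player's only choice is the probability $p$ of drawing on a total of $5$. Banker has $484$ information sets $l$. Each consists of his two cards, with total $j\le7$, and Player's third card $k$, if there is one. At $l$ he draws with probability $q_l$.

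Here $\dim U_I\le1$, and a one-dimensional $V_J$ corresponds to a single information set. So the game is opposed if, for each $l$, the coefficient of $pq_l$ in Banker's payoff never takes opposite signs at commissions $0$ and $\alpha$.

Let $i$ be Player's final total when he starts from $5$. Thus $i\equiv5+k$ if he draws $k$, and $i=5$ if he stands. Up to a sign that does not depend on $\alpha$, the coefficient of $pq_l$ is a nonnegative combination of terms, one for each Player hand of total $5$. Each term is Banker's expected gain from drawing rather than standing against the total $i$. It is nonpositive if $j>i$ and nonnegative if $j<i$, whatever the value of $\alpha$.

If $j=i$, the term has the sign of $(1-\alpha)N_+-N_-$. Here $N_+$ counts the undealt cards of values $1,\ldots,9-j$, and $N_-$ counts those of values $10-j,\ldots,9$. At most five cards have been dealt. For $d\ge2$ and $\alpha\le1/10$ there are three cases.
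\begin{itemize}
\item If $j\le3$, then $(1-\alpha)N_+\ge0.9(24d-5)>12d\ge N_-$.
\item If $j=4$, then $k=9$, and $(1-\alpha)N_+\ge0.9(20d-4)>16d-1\ge N_-$.
\item If $j\ge5$, then $N_+\le16d<20d-5\le N_-$.
\end{itemize}
The signs never conflict. Hence \textit{the equilibrium set of Model B2 is contractible for all $d\ge2$ and $0\le\alpha\le1/10$}. In particular, any isolated equilibrium is the only equilibrium.

Now consider an arbitrary noncollusive schedule and an arbitrary game form. There are rational numbers $\lambda,\mu\ge0$ and $c_0,c_1$ with $\lambda+\mu=1$ and $\lambda f+\mu g=c_0+c_1u$. With $h:=g-f$, we have
\[
f=c_0+c_1u-\mu h,\qquad g=c_0+c_1u+\lambda h.
\]
Put $M(t):=[u]+t[h]$, and suppose that $\eps|c_1|\le1/2$. Up to additive constants and positive factors, the game at rate $\eps$ is
\begin{equation}\label{pencil}
(M(s),-M(t)),\qquad s=\frac{\eps\mu}{1-\eps c_1},\quad t=\frac{\eps\lambda}{1+\eps c_1}.
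\end{equation}
The essential fact is that $s$ and $t$ lie on the same side of $0$. Take $t_0$ from Lemma~\ref{lem:persist}, and choose a positive rational $\eps_0\le t_0/2$ with $\eps_0|c_1|\le1/2$. Then $s,t\in[0,t_0]$ whenever $0\le\eps\le\eps_0$.

By Lemma~\ref{lem:persist}(a), no determinant $\det(U^\T M(\cdot)V)$ takes opposite signs at $s$ and $t$. So the game~\eqref{pencil} is opposed, and its equilibrium set is contractible by Lemma~\ref{lem:opposed}.

To find an equilibrium, solve the zero-sum game $M(t_0)$ by linear programming, and let $I$ and $J$ be the supports of the solution. Lemma~\ref{lem:persist}(b) supplies functions $x(\cdot)$ and $y(\cdot)$ on $[0,t_0]$. By Formula~\eqref{union}, $(x(t),y(s))$ is an equilibrium of the game~\eqref{pencil}. It follows that $(x(0),y(0))$ is a limit equilibrium.

Finally, suppose that $f=0$. We can then take $\mu=0$, so that $s=0$. Let $(x,y)$ be any equilibrium, with supports $I$ and $J$. Then $y\in Y_{I,J}(M(0))$, and $X_{I,J}(M(0))$ is nonempty by Lemma~\ref{lem:persist}(b). Hence $y$ is part of an equilibrium of the zero-sum game $M(0)$. We collect these conclusions.

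\begin{theorem}\label{thm:non}
Fix a noncollusive schedule. Given a game form on $X\times Y$ with rational data, one can compute in polynomial time a rational $\eps_0>0$ such that the following statements hold for $0\le\eps\le\eps_0$.

$({\rm a})$ The set of Nash equilibria is contractible. In particular, if it is finite, then it is a single point.

$({\rm b})$ For rational $\eps$, an exact Nash equilibrium can be computed in polynomial time. So can a limit equilibrium.

$({\rm c})$ If Player pays no fee, then every equilibrium strategy of Banker is optimal in the game without fees, and Player receives exactly the value of that game.
\end{theorem}

Part (c) explains a pattern in the formulas of Ethier and Lee (2023). For small $\alpha$, Player's drawing probability varies with the commission, while Banker, who pays it, keeps his parlor strategy. The theorem also applies to their Model B3, in which Player sees the composition of his hand. There it gives contractibility for each $d$ and all sufficiently small $\alpha$. We do not claim that the threshold reaches five percent in that model.

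\section{Collusive Schedules}\label{sec:col}

Fix a collusive schedule and a rational $\nu$ satisfying Conditions~\eqref{nu}. Choose a rational $\nu_0$ with $\nu_0(1)=0$ and $\nu_0(u)=1$. Given rational matrices $A$ and $S$ of the same size, place in cell $(i,j)$ the lottery
\[
|\Omega|^{-1}+c\,(A_{ij}\nu_0+S_{ij}\nu),
\]
where $c>0$ is small enough to keep all probabilities positive. For small $\eps$, up to additive constants and positive factors, the game at rate $\eps$ is
\begin{equation}\label{rake}
(A+sS,\,-A+tS),\qquad s=\frac{-\eps\nu(f)}{1-\eps\nu_0(f)},\quad t=\frac{-\eps\nu(g)}{1+\eps\nu_0(g)}.
\end{equation}
There is an $\eps_1>0$, depending only on the schedule, such that this holds with $s,t\in(0,1/2]$ for all $0<\eps\le\eps_1$.

The simplest example has $A=0$ and $S$ equal to the $m\times m$ identity matrix. Its equilibria are the pairs in which both players are uniform on the same nonempty set. There are exactly $2^m-1$ of them.

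For hardness, we construct a single pair $(A,S)$ that works for all $s,t\in(0,1/2]$. Say that a number $z\in[-1,1]$ \textit{obeys} a number $\gamma$ \textit{within} $\eta$ if
\[
\gamma>\eta\ \Rightarrow\ z=1,\qquad \gamma<-\eta\ \Rightarrow\ z=-1.
\]
For vectors, this is meant coordinatewise. Changing $\gamma$ by at most $\eta'$ increases the tolerance by at most $\eta'$.

Deligkas, Fearnley, Hollender, and Melissourgos (2022) proved that, for each fixed $\theta<1/3$, it is PPAD-hard to find a $\theta$-well-supported equilibrium of a two-action polymatrix game with payoffs in $[0,1]$. In our notation, the input is a rational affine map
\[
\Psi(v)=Dv+\Psi(0)\quad\text{from }[-1,1]^n\text{ to }[-1,1]^n,
\]
and the task is to find a $v$ that obeys $\Psi(v)$ within $\theta$. Each row of $D$ has absolute sum at most $1$. We call $v$ a \textit{solution} if it obeys $\Psi(v)$ within $1/4$. The reduction has four steps.

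\medskip
\noindent\textit{Step 1: A cubic min-max problem.} The term $\Psi(w)\cdot(v-w)$ used below is due to Daskalakis, Skoulakis, and Zampetakis (2021). The use of many copies with graded quadratic penalties is due to Bernasconi and Castiglioni (2026).

Put $\delta:=1/(800n)$, $K:=10^7n^4$, and $R:=(2K+1)/\delta$. The variables are vectors $v^0,b,v^{jk},w^{jk}\in[-1,1]^n$, for $1\le j\le n$ and $-R\le k\le R$. Define
\begin{gather*}
d^{jk}:=v^{jk}-w^{jk},\qquad \bar b_j:=(1+b_j)/2,\qquad \mu_{jk}:=2Kv^0_j+k\delta,\\
H_j:=\sum_k\Psi(w^{jk})\cdot d^{jk},\qquad G_j:=\frac12\sum_k|d^{jk}|^2,\\
\Phi:=\sum_{j}\Big\{\bar b_j\big[K\Psi_j(v^0)+H_j\big]+\frac12\sum_k\mu_{jk}|d^{jk}|^2-14Knv^0_j\Big\}.
\end{gather*}
List the scalar variables as $z_1,z_2,\ldots$. Put $\sigma_i:=-1$ for the coordinates of the vectors $w^{jk}$, and $\sigma_i:=+1$ for all others. We claim that
\begin{equation}\label{claim1}
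\begin{gathered}
\text{if each $z_i$ obeys $\sigma_i\,\partial\Phi/\partial z_i$ within $\delta$,}\\
\text{then $v^0$ or some $v^{jk}$ is a solution.}
\end{gathered}
\end{equation}

Assume that no $v^{jk}$ is a solution, and fix $j$. With superscripts omitted, $v$ and $w$ obey, respectively,
\begin{equation}\label{gains}
\bar b_j\Psi(w)+\mu_{jk}d\qquad\text{and}\qquad \bar b_j\big[\Psi(w)-D^\T d\big]+\mu_{jk}d.
\end{equation}
Coordinate $i$ of each expression is within $3n\bar b_j$ of $\mu_{jk}d_i$. If $|\mu_{jk}d_i|$ exceeded $3n\bar b_j+\delta$, then $v_i$ and $w_i$ would sit at the same endpoint, giving $d_i=0$. Therefore
\begin{equation}\label{small}
|\mu_{jk}d^{jk}_i|\le3n\bar b_j+\delta.
\end{equation}
As $k$ varies, $\mu_{jk}$ runs through an arithmetic progression with difference $\delta$, and $|\mu_{jk}|<2R\delta$. For each integer $r\ge0$, at most two of its terms satisfy $r\delta\le|\mu_{jk}|<(r+1)\delta$. We use $|d_i|\le2$ for $r=0$ and Inequality~\eqref{small} for $r\ge1$. Since $1+\ln2R\le26n$, this gives
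\[
|H_j|\le4n+\frac{8n^2}{\delta}(1+\ln2R)\le4n+166{,}400\,n^4<K/8.
\]
Now $\partial\Phi/\partial b_j=\frac12[K\Psi_j(v^0)+H_j]$, so $b_j$ obeys $\Psi_j(v^0)$ within $1/4$.

If $b_j=-1$, the same grouping of terms gives $G_j\le4n+n\pi^2/6<6n$.

If $b_j=1$, consider the indices $k$ with $|\mu_{jk}|\le1$. There are at least $2/\delta$ of them. For each, the first expression in Display~\eqref{gains} is within $2\|d\|_\infty$ of $\Psi(v)$ in every coordinate. Since $v$ is not a solution, $\delta+2\|d\|_\infty>1/4$, and so $\|d\|_\infty>1/10$. Hence $G_j\ge1/(100\delta)=8n$.

Finally,
\[
\partial\Phi/\partial v^0_j=2K(G_j-7n)+K\sum_i\bar b_iD_{ij},
\]
and the last term is at most $Kn$ in absolute value. So $v^0_j=b_j$ whenever $b_j=\pm1$. Thus $v^0$ is a solution, and Claim~\eqref{claim1} is proved.

\medskip
\noindent\textit{Step 2: A bilinear min-max problem.} Write each monomial of $\Phi$ as a multiple of $\xi_1\xi_2\xi_3$, where each factor is a variable or $1$. The identity
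\[
24\,\xi_1\xi_2\xi_3=\sum_{e_2,e_3=\pm1}e_2e_3\,(\xi_1+e_2\xi_2+e_3\xi_3)^3
\]
yields $\Phi=\sum_r\lambda_r\ell_r(z)^3$. Here the $\lambda_r$ are nonzero, and the $\ell_r$ are affine with values and coefficients in $[-3,3]$. Both the number of terms and $\sum_r|\lambda_r|$ are polynomial in $n$.

Put $\rho:=1/\lceil432\sum_r|\lambda_r|/\delta\rceil$ and $\theta_h:=-3+h\rho$ for $0\le h\le6/\rho$. The increments $\Delta_h:=\theta_h^2-\theta_{h-1}^2$ satisfy $0<|\Delta_h|\le6\rho$. Introduce variables $q_{rh}\in[-1,1]$ for $h\ge1$, and define
\[
\Theta(z,q):=\sum_r3\lambda_r\Big[9\,\ell_r(z)+\sum_h\Delta_h\,\frac{1+q_{rh}}2\,\big(\ell_r(z)-\theta_h\big)\Big].
\]
Then $\partial\Theta/\partial q_{rh}=c_{rh}(\ell_r(z)-\theta_h)$, where $c_{rh}:=\frac32\lambda_r\Delta_h\ne0$. Put
\[
\tau_{rh}:=\mathrm{sgn}\,c_{rh},\qquad \eta:=\min\big(\delta/2,\ \rho\min_{r,h}|c_{rh}|\big).
\]

Suppose that each $q_{rh}$ obeys $\tau_{rh}\,\partial\Theta/\partial q_{rh}$ within $\eta$. Then it obeys $\ell_r(z)-\theta_h$ within $\rho$. Let $h_0$ be the largest index with $\theta_{h_0}\le\ell_r(z)$. We have $q_{rh}=1$ for $h\le h_0-2$ and $q_{rh}=-1$ for $h\ge h_0+2$. Therefore
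\[
\Big|9+\sum_h\Delta_h\,\frac{1+q_{rh}}2-\ell_r(z)^2\Big|\le18\rho+|\theta_{h_0}^2-\ell_r(z)^2|\le24\rho.
\]
It follows that
\[
|\partial\Theta/\partial z_i-\partial\Phi/\partial z_i|\le216\,\rho\sum_r|\lambda_r|\le\delta/2.
\]

Relabel the variables $q_{rh}$ as $q_1,q_2,\ldots$, and adjoin constants $z_0=q_0=1$, so that $\Theta=z^\T Qq$ for a rational matrix $Q$. Rescale $Q$ and $\eta$ by the same factor so that $\sum_{i,k}|Q_{ik}|\le1/4$. By Claim~\eqref{claim1}, it now suffices to find $(z,q)$ such that, for all $i,k\ge1$,
\begin{equation}\label{target}
\text{$z_i$ obeys $\sigma_i(Qq)_i$ and $q_k$ obeys $\tau_k(Q^\T z)_k$, within $\eta$.}
\end{equation}
If all $\sigma_i$ were $-1$ and all $\tau_k$ were $+1$, this would be a zero-sum game. The fees will be used to reverse the other signs.

\medskip
\noindent\textit{Step 3: The game.} We first define $A$ and $S$ as functions that are affine in each player's variables. For each $i\ge0$ we use one of two constructions.
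\begin{itemize}
\item \textit{Reversing}, if $\sigma_i=+1$ or $i=0$. Player controls $z_i,\hat z_i\in[-1,1]$, except that $z_0$ is the constant $1$. Banker controls $m_i\in[-1,1]$. Add $m_i\hat z_i$ to $A$ and $m_iz_i$ to $S$.
\item \textit{Direct}, if $\sigma_i=-1$. Player controls $\zeta_i^+,\zeta_i^-\in[0,1]$, and we put $\hat z_i:=\zeta_i^+-\zeta_i^-$. Banker controls $m_i\in[-1,1]$. Add $m_i(\zeta_i^++\zeta_i^-)$ to $A$ and $m_i$ to $S$.
\end{itemize}
For each $k\ge0$, define $\hat q_k$ by the same constructions, with the players exchanged and $-A$ in place of $A$. Use the reversing one if $\tau_k=-1$ or $k=0$, and the direct one if $\tau_k=+1$. Lastly, add $-\hat z^\T Q\hat q$ to $A$.

We pass to a matrix game by the matching-pennies device of Daskalakis, Goldberg, and Papadimitriou (2009). Add unused variables so that each player has $N$ of them, numbered $1,\ldots,N$. A pure strategy chooses a variable $r$ and an endpoint of its interval. It sets that variable to $N$ times the endpoint and sets the player's other variables to $0$. This defines $2N\times2N$ matrices $A$ and $S$. Let $C>0$ bound $|A_{ij}|+|S_{ij}|$ for all entries, and put
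\[
\kappa:=\min(\eta,1/4),\qquad \Lambda:=2CN/\kappa.
\]
Subtract $\Lambda$ from each entry of $A$ at which both players choose the same $r$. This completes the construction, which takes polynomial time and does not involve $s$ or $t$.

\medskip
\noindent\textit{Step 4: Its equilibria.} Let $s,t\in(0,1/2]$, and take any equilibrium of $(A+sS,-A+tS)$. Let $\pi_r$ and $\pi'_r$ be the probabilities with which Player and Banker choose variable $r$.

Suppose that $\pi_r<\max\pi-\kappa/N$. Then Banker, who gains $\Lambda$ from a match, has $\pi'_r=0$. Choose $r'$ with $\pi'_{r'}\ge1/N$. Player strictly prefers $r$ to $r'$, so $\pi_{r'}=0$. But then $\pi_{r'}<\max\pi-\kappa/N$, which forces $\pi'_{r'}=0$, a contradiction. Hence $|N\pi_r-1|\le\kappa$ for all $r$. In particular Player uses every variable. His indifference among them gives $|\pi'_r-\pi'_{r'}|\le2C/\Lambda=\kappa/N$ for all $r,r'$, and so $|N\pi'_r-1|\le\kappa$ as well.

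From now on, each variable denotes its expected value. Given $\pi$ and $\pi'$, it ranges over its original interval multiplied by a factor $N\pi_r$ or $N\pi'_r$, which lies in $[3/4,5/4]$. Its \textit{gain} is the partial derivative of its owner's payoff, with the $\Lambda$ term omitted. A variable with positive gain is at the top of its range, and one with negative gain is at the bottom. Put $F_i:=(Q\hat q)_i$, and note that $|F_i|\le5/16$.

In the reversing construction, the gains of $m_i$, $\hat z_i$, and $z_i$ are
\[
tz_i-\hat z_i,\qquad m_i-F_i,\qquad sm_i.
\]
If the first were positive, then $m_i\ge3/4$. The second would then be positive, giving $\hat z_i\ge3/4>5/8\ge tz_i$, a contradiction. The negative case is symmetric. So $\hat z_i=tz_i$. This value is interior to the range of $\hat z_i$, and hence $m_i=F_i$. For $i\ge1$, the gain of $z_i$ therefore has the sign of $F_i$, although $\hat z_i$ enters Player's payoff through $-\hat z_iF_i$.

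In the direct construction, the gains of $m_i$, $\zeta_i^+$, and $\zeta_i^-$ are
\[
t-\zeta_i^+-\zeta_i^-,\qquad m_i-F_i,\qquad m_i+F_i.
\]
If the first were positive, then $m_i\ge3/4$ and both $\zeta_i^\pm$ would be at least $3/4$. If it were negative, then $m_i\le-3/4$ and both $\zeta_i^\pm$ would vanish. Either conclusion contradicts the assumed sign, so $\zeta_i^++\zeta_i^-=t$. Neither variable is at the top of its range, so both have nonpositive gain. Thus $F_i>0$ forces $\hat z_i=-t$, and $F_i<0$ forces $\hat z_i=t$.

Define $z_0^\circ:=1$. For $i\ge1$, define $z_i^\circ:=\hat z_i/t$ in the direct case. In the reversing case define $z_i^\circ:=z_i/(N\pi_r)$, where $r$ is the number of the variable $z_i$. Then $|\hat z_i/t-z_i^\circ|\le\kappa$, and for $i\ge1$ the number $z_i^\circ\in[-1,1]$ obeys $\sigma_i(Q\hat q)_i$ within $0$.

The same argument applies with the players exchanged, with $s$ in place of $t$ and $-(Q^\T\hat z)_k$ in place of $F_i$. It gives $q^\circ$ with $|\hat q_k/s-q_k^\circ|\le\kappa$ such that, for $k\ge1$, $q_k^\circ$ obeys $\tau_k(Q^\T\hat z)_k$ within $0$. Since $\kappa\le\eta$ and $\sum|Q_{ik}|\le1/4$, the pair $(z^\circ,q^\circ)$ satisfies Condition~\eqref{target}. So every equilibrium yields a solution.

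\medskip
The same is true of limits. The candidate vectors $v^0$ and $v^{jk}$ consist of variables with $\sigma_i=+1$. Each of their coordinates is therefore a ratio $(x_+-x_-)/(x_++x_-)$, where $x_+$ and $x_-$ are two of Player's probabilities and $x_++x_-\ge3/(4N)$. These ratios are continuous and do not involve $s$ or $t$. Being a solution is a closed condition, and there are finitely many candidates, so every limit equilibrium yields a solution.

An approximate limit also suffices. Suppose that Player's probabilities are known to within $1/(100N)$, with negative estimates replaced by $0$. Then each ratio is known to within $0.03$. Round to $\pm1$ every estimate that is within $0.03$ of $\pm1$. The estimate of a solution is now within $0.06$ of it, and agrees with it wherever it equals $\pm1$. So this estimate obeys $\Psi$ within $0.31<1/3$, and it can be found by testing all the candidates.

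It remains to show that the problem lies in PPAD. Apply Lemma~\ref{lem:persist} to $[u]-\eps[f]$ and to $[u]+\eps[g]$, and take the smaller of the two thresholds. Finding an exact equilibrium of the bimatrix game at that rate is in PPAD (Papadimitriou, 1994). From its supports, Lemma~\ref{lem:persist}(b) and Formula~\eqref{union} produce in polynomial time a curve of equilibria for all smaller rates, together with its limit. This proves our second main result.

\begin{theorem}\label{thm:col}
Fix a collusive schedule. There is an $\eps_1>0$, depending only on the schedule, such that the following statements hold.

$({\rm a})$ For each $m$, some $m\times m$ matrix form has exactly $2^m-1$ Nash equilibria at every rate in $(0,\eps_1]$.

$({\rm b})$ Given a matrix form, it is PPAD-hard to find a rate in $(0,\eps_1]$ together with a Nash equilibrium at that rate.

$({\rm c})$ Finding a limit equilibrium of a matrix form is PPAD-complete. For $m\times m$ forms, it is PPAD-hard even to approximate Player's strategy in some limit equilibrium to within $1/(50m)$ in each coordinate.
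\end{theorem}

The two theorems are easiest to compare for stakes $(-1,0,1)$, with a commission $\alpha$ on Banker's wins and $\beta$ on Player's. Taking $\nu_0=(-\frac12,0,\frac12)$ and $\nu=(-\frac12,1,-\frac12)$ gives the game~\eqref{rake} with $s=\beta/(2-\beta)$ and $t=\alpha/(2-\alpha)$. Thus the forms constructed above are hard simultaneously for all $\alpha,\beta\in(0,2/3]$, however small or unequal the two commissions may be. If $\beta=0$, the same forms are solved by linear programming once $\alpha$ is small enough. The commission on Player enters through the gain $sm_i$ in Step 4, where only its sign matters.

\section{Summary}

A small fee affects a two-person zero-sum game in one of two ways, and the schedule alone decides which guarantees are available. If the players cannot both reduce their fees without changing the expected stake, then below a threshold depending on the game, the equilibrium set is contractible and an equilibrium can be computed in polynomial time. If they can, then some games have exponentially many isolated equilibria at all small rates, and computing even a limit of equilibria is PPAD-complete.

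The casino rule of \textit{baccara chemin de fer}, which charges Banker alone, is of the first kind. For additive games, Lemma~\ref{lem:opposed} identifies exactly when contractibility holds regardless of side payments. For Model B2 with at least two decks, its condition holds for every commission up to ten percent.

\begin{newreferences}

\item Adsul, B., Garg, J., Mehta, R., Sohoni, M., and von Stengel, B. (2021) Fast algorithms for rank-1 bimatrix games. \textit{Oper. Res.} \textbf{69} (2) 613--631.

\item Bernasconi, M. and Castiglioni, M. (2026) The complexity of min-max optimization with product constraints. Preprint.

\item Bernasconi, M., Castiglioni, M., Celli, A., and Hollender, A. (2026) The complexity of min-max optimization for quadratic polynomials. Preprint.

\item Chen, X., Deng, X., and Teng, S.-H. (2009) Settling the complexity of computing two-player Nash equilibria. \textit{J. ACM} \textbf{56} (3) Article 14.

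\item Daskalakis, C., Goldberg, P. W., and Papadimitriou, C. H. (2009) The complexity of computing a Nash equilibrium. \textit{SIAM J. Comput.} \textbf{39} (1) 195--259.

\item Daskalakis, C., Skoulakis, S., and Zampetakis, M. (2021) The complexity of constrained min-max optimization. \textit{Proc. 53rd ACM Symposium on Theory of Computing}, 1466--1478.

\item Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2022) Pure-Circuit: Strong inapproximability for PPAD. \textit{Proc. 63rd IEEE Symposium on Foundations of Computer Science}, 159--170.

\item Ethier, S. N. and G\'amez, C. (2013) A game-theoretic analysis of \textit{baccara chemin de fer}. \textit{Games} \textbf{4} (4) 711--737.

\item Ethier, S. N. and Lee, J. (2023) A game-theoretic analysis of \textit{baccara chemin de fer}, II. arXiv:2308.00118.

\item Foster, F. G. (1964) A computer technique for game-theoretic problems I: Chemin-de-fer analyzed. \textit{Computer J.} \textbf{7} (2) 124--130.

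\item Garg, J., Jiang, A. X., and Mehta, R. (2011) Bilinear games: Polynomial time algorithms for rank based subclasses. arXiv:1109.6182.

\item Jeroslow, R. G. (1973) Asymptotic linear programming. \textit{Oper. Res.} \textbf{21} (5) 1128--1141.

\item Jones, C. and Gowda, M. S. (1998) On the connectedness of solution sets in linear complementarity problems. \textit{Linear Algebra Appl.} \textbf{272} 33--44.

\item Kemeny, J. G. and Snell, J. L. (1957) Game-theoretic solution of baccarat. \textit{Amer. Math. Monthly} \textbf{64} (7) 465--469.

\item Koller, D., Megiddo, N., and von Stengel, B. (1996) Efficient computation of equilibria for extensive two-person games. \textit{Games Econom. Behav.} \textbf{14} (2) 247--259.

\item Miltersen, P. B. and S{\o}rensen, T. B. (2006) Computing proper equilibria of zero-sum games. \textit{Computers and Games}, Lecture Notes in Comput. Sci. \textbf{4630}, 200--211.

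\item Moulin, H. and Vial, J.-P. (1978) Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. \textit{Internat. J. Game Theory} \textbf{7} 201--221.

\item Papadimitriou, C. H. (1994) On the complexity of the parity argument and other inefficient proofs of existence. \textit{J. Comput. System Sci.} \textbf{48} (3) 498--532.

\item Robinson, S. M. (1992) Normal maps induced by linear transformations. \textit{Math. Oper. Res.} \textbf{17} (3) 691--714.

\item Shapley, L. S. (1974) A note on the Lemke--Howson algorithm. \textit{Math. Programming Stud.} \textbf{1} 175--189.

\end{newreferences}

\end{document}
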